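# The semiperiodogram estimator of fractal index: normality for irregular spectra and the exact aliasing threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Hall and Poskitt estimated the fractal index $\alpha$ of a stationary Gaussian process by log-semiperiodogram regression, and proved a central limit theorem for covariances with four derivatives away from the origin. For $0<\alpha<2$ we show that their estimator is asymptotically normal about its mean, at the same rate, given only the expansion that defines $\alpha$ and a lower bound on the expected semiperiodogram. No derivative is needed, and the spectrum may be singular. The result extends to the trapezoidal rule on any grid that keeps the frequencies a fixed fraction below the Nyquist limit. Normality can fail if the expansion is relaxed to two-sided bounds, or if the lower bound is weakened by any power. When the expected semiperiodogram is positive and asymptotic to a multiple of $\omega^{-\alpha-1}$, we give a necessary and sufficient condition for the discretization error to be negligible in probability. For the estimator based on a Riemann sum, the limit law at the threshold can have a chi-squared component.

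*Key words and phrases.* Aliasing, Calderón–Zygmund decomposition, central limit theorem, fractal index, Gaussian process, semiperiodogram, singular spectrum.

## 1. Introduction

**1.1. General motivation.** The roughness of a surface profile is often measured by the slope of its periodogram on a log–log plot. The usual theory for this slope assumes a smooth spectrum, so that different ordinates are nearly independent. Real profiles need not behave so well. Periodic marks left by machining put lines into the spectrum, and a single line can make many ordinates almost perfectly dependent. Profiles are also recorded on a grid, which folds high frequencies onto low ones. We ask how irregular the spectrum may be, and how coarse the grid, before the normal approximation breaks down.

**1.2. The model and the known limit theorem.** Let $X$ be a stationary Gaussian process, observed on $[-1,1]$, whose covariance satisfies

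$$\gamma(t)=\gamma(0)-c|t|^\alpha+o(|t|^\alpha)\quad\text{as }t\to0,\qquad c>0,\quad 0<\alpha<2. \tag{1.1}$$

The graph of $X$ then has fractal dimension $2-\alpha/2$. Chan, Hall and Poskitt (1995), hereafter CHP, formed an estimator $\hat\alpha$ from the cosine part of the periodogram at the frequencies $2\pi jm$, $1\le j\le k$. Put $g_1(t)=\gamma(t)-\gamma(0)+ct^\alpha$, and let $r=1$ if $\alpha<1$ and $r=2$ otherwise. Their basic smoothness condition is the following.

> **(S)** $g_1^{(r-1)}$ is absolutely continuous on $[0,2]$, and the periodic extension of $g_1^{(r)}$ from $(0,2)$ has $L^1$ modulus of continuity $O(\delta^{\alpha+1-r+\varepsilon})$ for some $\varepsilon>0$.

Their main result, Theorem 2.4, assumes (S) and $\gamma^{(4)}(t)=O(t^{\alpha-4})$, and concludes that $k^{1/2}(\hat\alpha-E\hat\alpha)$ is asymptotically $N(0,\pi^2/2)$. Their Theorem 2.5 transfers this to a grid of spacing $1/n$ when

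$$n^{-\alpha}(mk)^{\alpha+1}k^5(\log k)^2\to0. \tag{1.2}$$

They believed (1.2) to be much too strong, and left its improvement open.

**1.3. Summary.** Theorem 2.1 removes both smoothness assumptions. Under (1.1) and a lower bound on the expected semiperiodogram, $\hat\alpha$ is asymptotically normal about its mean, with variance of order $k^{-1}$. The constant $\pi^2/2$ becomes a lower bound, and we give two broad conditions under which it is attained. Theorem 2.3 shows that there is little room to weaken the assumptions.

Theorem 2.2 finds the leading term of the discretization error. It assumes that the expected semiperiodogram is positive and obeys the power law on which the regression is based, and that the frequencies stay a fixed fraction below the Nyquist limit. If also $\gamma(2)\ne\gamma(0)$, the error is $o_p(k^{-1/2})$ if and only if

$$\tau_k:=k^{1/2}(mk)^{\alpha+1}n^{-\min(\alpha+1,\,2)}\to0. \tag{1.3}$$

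For $\alpha=m=1$ this asks for $n\gg k^{5/4}$, whereas (1.2) asks for $n\gg k^7(\log k)^2$.

The results are stated in Section 2, compared with the simulations of CHP in Section 3, and proved in Section 4.

**1.4. Related work.** Log-periodogram regression for long-memory series was analysed by Robinson (1995) and by Hurvich, Deo and Brodsky (1998), under smoothness conditions on the spectral density. Soulier (2001) gave general limit theorems for functions of weakly correlated Gaussian vectors. Soulier (2009) obtained risk bounds when the density is a power times a normalized slowly varying function. Peligrad and Wu (2010) need no spectral smoothness, but treat Fourier transforms at almost every fixed frequency.

On a fixed domain, periodograms and estimators based on them were studied by M. L. Stein (1995) and Wu and Lim (2016). Simas and Wallin (2026) and Castruccio (2026) develop likelihood theory. All of these assume a spectral density with a regular tail. For estimators based on increments, see Istas and Lang (1997), Kent and Wood (1997) and Lang and Roueff (2001). The variance bounds in the last paper depend on the regularity of the remainder in (1.1). Gneiting, Ševčíková and Percival (2012) survey the field. We know of no earlier central limit theorem for log-periodogram regression that allows general singular spectra.

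The folded power law that appears in Section 2.3 is well known; see Brockwell, Ferrazzano and Klüppelberg (2013). Agbeyegbe (2026) uses convexity to show that its aliased part is monotone, and studies the resulting bias of Whittle estimators.

Our proofs use three existing ideas. The first is that covariances of Fourier coefficients are divided differences. This appears in Lemma 4.4 of CHP and, for Toeplitz matrices, in Gohberg, Kailath and Olshevsky (1995). The second is the Calderón–Zygmund decomposition, with its Marcinkiewicz function [E. M. Stein (1970), Chapter I]. The third is the contraction criterion of Nualart and Peccati (2005). The new step is Lemma 4.1, which bounds the correlations through the mass of the spectral measure, with no reference to its smoothness.

## 2. Methodology and basic properties

**2.1. Methodology.** Throughout, $\omega$ lies in $2\pi\mathbb N=\{2\pi,4\pi,\dots\}$. Define

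$$A(\omega)=\int_{-1}^1X(t)\cos(\omega t)\,dt,\qquad \sigma^2(\omega)=EA(\omega)^2.$$

The semiperiodogram is $A(\omega)^2$. With $\Delta=X(1)-X(-1)$, the Riemann and trapezoidal approximations to $A$ are

$$\hat A_n(\omega)=\frac1n\sum_{i=-n}^{n-1}X(i/n)\cos(i\omega/n),\qquad \tilde A_n(\omega)=\hat A_n(\omega)+\frac{\Delta}{2n}.$$

We allow $n=\infty$, putting $\tilde A_\infty=A$.

Let $\omega_j=2\pi jm$ for $1\le j\le k$. Limits are taken as $k\to\infty$. The integer $m\ge1$ and the grid size $n$ may depend on $k$ in any way, subject to

$$q:=mk/n\le q_0\quad\text{for some fixed }q_0\in(0,\tfrac12). \tag{2.1}$$

The value $q=\frac12$ corresponds to the Nyquist frequency. Write

$$w_j=\log j-k^{-1}\sum_{i=1}^k\log i,\qquad L(y_j)=\sum_{j=1}^k w_jy_j\Big/\sum_{j=1}^k w_j^2.$$

Thus $L$ is the least squares slope on log frequency, and

$$\hat\alpha=-1-L\{\log A(\omega_j)^2\}.$$

Replacing $A$ by $\hat A_n$ or $\tilde A_n$ gives $\hat\alpha_n$ or $\tilde\alpha_n$. In particular $\tilde\alpha_\infty=\hat\alpha$.

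We write $W,W_1,W_2$ for independent standard normal variables, and put $s^2=\operatorname{var}(\log W^2)=\pi^2/2$. The spectral measure $F$ is defined by $\gamma(t)=\int_{[0,\infty)}\cos(\lambda t)F(d\lambda)$.

**2.2. Variance and asymptotic distribution.** Some nondegeneracy condition is unavoidable. If $F$ is carried by the odd multiples of $\pi$, which (1.1) permits, then every $A(\omega_j)$ vanishes. We assume

$$\liminf_{k\to\infty}b_k>0,\qquad b_k=m\min_{j\le k}\omega_j^{\alpha+1}\sigma^2(\omega_j). \tag{2.2}$$

If $\sigma^2(\omega)\ge\text{const}\cdot\omega^{-\alpha-1}$, then (2.2) holds, and $b_k\to\infty$ whenever $m\to\infty$.

The next condition serves only to identify the limiting variance. In it, $|F-F^\circ|$ denotes the total variation measure.

> **(R)** Some covariance $\gamma^\circ$ satisfying (1.1) and (S), with the same $\alpha$, has a spectral measure $F^\circ$ for which $|F-F^\circ|(x,\infty)=o(x^{-\alpha})$ as $x\to\infty$.

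**Theorem 2.1.** *Assume (1.1), (2.1) and (2.2), with $n\le\infty$. Then*

$$\frac{\tilde\alpha_n-E\tilde\alpha_n}{(\operatorname{var}\tilde\alpha_n)^{1/2}}\to N(0,1)$$

*in distribution, and*

$$s^2\le\liminf k\operatorname{var}\tilde\alpha_n\le\limsup k\operatorname{var}\tilde\alpha_n<\infty.$$

*Moreover, $k\operatorname{var}\tilde\alpha_n\to s^2$ if either (a) $b_k\to\infty$, or (b) $m$ is bounded and (R) holds.*

Under (S), Theorem 2.1 of CHP gives $\sigma^2(\omega)\sim\kappa\omega^{-\alpha-1}$ with $\kappa>0$. Hence $b_k\ge\text{const}\cdot m$ whenever the estimator is defined. By passing to subsequences on which $m$ is bounded or diverges, we recover their Theorems 2.3 and 2.4 from (S) alone.

Condition (R) covers much more than (S). It holds if $F$ has a density asymptotic to a multiple of $\lambda^{-\alpha-1}$, as one sees by taking $\gamma^\circ(t)$ proportional to $\exp(-|t|^\alpha)$. It is also preserved on adding any independent stationary Gaussian process with variogram $o(|t|^\alpha)$, since such a process has spectral tail $o(x^{-\alpha})$.

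**2.3. Aliasing.** We now assume that the regression model is asymptotically correct in the mean:

$$\sigma^2(\omega)>0\ \text{ for all }\omega\in2\pi\mathbb N,\qquad \sigma^2(\omega)\sim\kappa\omega^{-\alpha-1}\ \text{ for some }\kappa>0. \tag{2.3}$$

This implies (2.2). Put $u_j=jm/n$ and

$$G(u)=\sum_{p\in\mathbb Z}|u+p|^{-\alpha-1},\qquad \Psi(x)=E\log(W+x^{1/2})^2-E\log W^2,$$

$$B_1=L\big[\log\{u_j^{\alpha+1}G(u_j)\}\big],\qquad B_2=L\{\Psi(x_j)\},\qquad x_j=\frac{(2\pi)^{\alpha+1}n^{\alpha-1}\Delta^2}{4\kappa G(u_j)}.$$

The constant $B_1$ is due to folding of the spectrum. The random variable $B_2$ arises because the Riemann sum treats the two endpoints unequally. The symbol $\asymp$ means that each side is bounded by a nonrandom constant times the other.

**Theorem 2.2.** *Assume (1.1), (2.1) and (2.3), with $n<\infty$. Then*

$$\tilde\alpha_n-\hat\alpha=-B_1+o_p(B_1+k^{-1/2}),\qquad \hat\alpha_n-\tilde\alpha_n=-B_2+o_p(B_2+k^{-1/2}),$$

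*and*

$$B_1\asymp(mk/n)^{\alpha+1},\qquad B_2\asymp\min\{1,\Delta^2(mk)^{\alpha+1}n^{-2}\}.$$

If $\gamma(2)=\gamma(0)$, then $\Delta=0$ and the two grid estimators coincide.

**Corollary 2.1.** *Assume the conditions of Theorem 2.2.*

*(i) $\tilde\alpha_n-\hat\alpha=o_p(k^{-1/2})$ if and only if $k^{1/2}(mk/n)^{\alpha+1}\to0$.*

*(ii) If $\gamma(2)\ne\gamma(0)$, then $\hat\alpha_n-\hat\alpha=o_p(k^{-1/2})$ if and only if (1.3) holds.*

*(iii) Suppose that $\gamma(2)\ne\gamma(0)$, and that either $m\to\infty$ or (R) holds. If $\tau_k\to\tau<\infty$, then $k^{1/2}(\hat\alpha_n-E\hat\alpha)$ converges in distribution to*

$$sW_1-\frac{\tau(\alpha+1)}{(\alpha+2)^2}\left[2\zeta(\alpha+1)I(\alpha\le1)+\frac{(2\pi)^{\alpha+1}\{\gamma(0)-\gamma(2)\}}{2\kappa}W_2^2\,I(\alpha\ge1)\right],$$

*where $\zeta$ is Riemann's function. Condition (1.3) is necessary and sufficient for convergence to $N(0,s^2)$.*

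CHP state their Theorem 2.5 with almost sure convergence. Our statements concern convergence in probability, which is what the central limit theorem requires.

**2.4. Discussion.** Theorem 2.1 describes fluctuations about the mean and does not assert consistency. The bias is exactly

$$E\hat\alpha-\alpha=-L\big[\log\{\omega_j^{\alpha+1}\sigma^2(\omega_j)\}\big].$$

It tends to zero under (2.3). It is $O\{(mk)^{-\beta}\}$ if the relative error in (2.3) is $O(\omega^{-\beta})$ with $0<\beta<1$. In that case $E\hat\alpha$ may be replaced by $\alpha$ in the limit laws whenever $k^{1/2}(mk)^{-\beta}\to0$.

There is an informal reason why (1.1) is the right hypothesis. Take $m=1$. A spectral line with $M$ times the power of a typical ordinate dominates about $M^{1/2}$ neighbouring ordinates. It therefore adds a fluctuation of order $M^{1/2}$ to a sum whose standard deviation is of order $k^{1/2}$. Condition (1.1) forces $M=o(k)$, which is just enough. The next theorem shows what can happen beyond this point.

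**Theorem 2.3.** *Let $m=1$, $0<\alpha<2$ and $0<\varepsilon<1$. Each of the following occurs for some stationary Gaussian process.*

*(i) For small $t$, $(1-\varepsilon)|t|^\alpha\le\gamma(0)-\gamma(t)\le(1+\varepsilon)|t|^\alpha$, and (2.2) holds, but $\hat\alpha$ is not asymptotically normal under any centring and scaling.*

*(ii) Condition (1.1) holds and $\inf_\omega\omega^{\alpha+1+\varepsilon}\sigma^2(\omega)>0$, but $\hat\alpha$ is not asymptotically normal under any centring and scaling.*

*(iii) Conditions (1.1) and (2.3) hold, but $\liminf k\operatorname{var}\hat\alpha\ge s^2+8/\pi^2$.*

Part (iii), together with Theorem 2.1(a), gives the spacing $m$ a second purpose besides reducing bias. Under (1.1) and (2.3), letting $m\to\infty$, however slowly, makes the standard error $sk^{-1/2}$ valid whatever the fine structure of the spectrum.

## 3. Numerical results

Take $m=1$. Each aliasing condition then has the form $n\gg k^a$, apart from the logarithm in (1.2). Table 1 lists the exponents. The exponent in (1.3) is always below $7/4$. This justifies, with room to spare, the empirical rule of CHP that $n$ be at least of order $k^2$.

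*Table 1. Exponent $a$ in the requirement $n\gg k^a$*

| $\alpha$ | Condition (1.2) | Exact, Riemann sum | Exact, trapezoidal rule |
|---|---|---|---|
| 0.5 | 13 | 4/3 | 4/3 |
| 1 | 7 | 5/4 | 5/4 |
| 1.5 | 5 | 3/2 | 6/5 |

Theorem 2.2 predicts that aliasing raises the dimension estimate $2-\tilde\alpha_n/2$ by about

$$\tfrac12B_1\approx\tfrac12\int_0^1(1+\log u)\log\{(qu)^{\alpha+1}G(qu)\}\,du.$$

Table 2 compares this with the biases reported in Table 4 of CHP, where $n=1875$. Monte Carlo standard errors are in parentheses. No new simulations were run.

*Table 2. Predicted aliasing effect and reported bias of the dimension estimate*

| | $k=61$ | $k=241$ | $k=937$ |
|---|---|---|---|
| $\alpha=0.75$, predicted | 0.00 | 0.01 | 0.12 |
| $\alpha=0.75$, reported | 0.001 (0.015) | 0.031 (0.008) | 0.121 (0.005) |
| $\alpha=1.25$, predicted | 0.00 | 0.00 | 0.08 |
| $\alpha=1.25$, reported | 0.002 (0.019) | 0.006 (0.008) | 0.088 (0.004) |

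The prediction ignores the bias of $\hat\alpha$ itself, and the last column is essentially at the Nyquist limit, which (2.1) excludes. Even so, $B_1$ accounts for most of the rise in bias at the largest $k$.

## 4. Proofs

**4.1. Preliminaries.** We write $\lesssim$ for an inequality up to a constant factor. Constants may depend on the covariances involved, on $q_0$, on a lower bound for $b_k$, and on a parameter $\delta$ when one is present. They do not depend on $k$, $m$, $n$ or the frequencies. We always take $k$ large. By Stirling's formula,

$$w_j=1+\log(j/k)+O(k^{-1}\log k),\qquad \sum w_j^2\sim k.$$

*The spectral measure.* By Pitman (1968), (1.1) is equivalent to $F(x,\infty)\sim c'x^{-\alpha}$ with $c'>0$; see also Bingham, Goldie and Teugels (1987), Theorem 8.1.10. Let $F_n$ be the image of $F$ under $\lambda\mapsto\operatorname{dist}(\lambda,2\pi n\mathbb Z)$, and let $F_\infty=F$. Uniformly in $n$,

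$$\int\min(1,\lambda^2/x^2)F_n(d\lambda)\lesssim x^{-\alpha},\qquad x\ge1, \tag{4.1}$$

$$x^\alpha F_n[x,x+\varepsilon x]\to0\quad\text{as }x\to\infty\text{ and }\varepsilon\to0. \tag{4.2}$$

For $F$ itself, both follow from the tail formula. Folding does not increase $\lambda$, which gives (4.1) in general.

For (4.2) we may suppose that $x\le\pi n$. The preimage of $[x,x+\varepsilon x]$ lies in $[x,\infty)$ and meets each $[\pi np,\pi n(p+1)]$ in one interval of length at most $\varepsilon x$. For fixed $P$, at most $P+1$ of these intervals meet $[x,Px]$, and each has mass $o(x^{-\alpha})$. The others have total mass $\lesssim(Px)^{-\alpha}$. Now let $P\to\infty$.

*The kernels.* The variables $\tilde A_n(\omega_j)$ have mean zero and are even linear functionals of $X$. They are therefore independent of the odd functional $\Delta$, and

$$\operatorname{cov}\{\tilde A_n(\omega),\tilde A_n(\omega')\}=\int K_n(\lambda,\omega)K_n(\lambda,\omega')F(d\lambda), \tag{4.3}$$

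where $K_n(\lambda,\omega)$ is the value of $\tilde A_n(\omega)$ on the function $\cos\lambda t$. Write $K=K_\infty$ and $S(x)=x^{-1}\sin x$. With removable singularities filled in,

$$K(\lambda,\omega)=\sin\lambda\Big(\frac1{\lambda-\omega}+\frac1{\lambda+\omega}\Big)=\frac{2\lambda\sin\lambda}{\lambda^2-\omega^2},$$

$$K_n(\lambda,\omega)=\frac{\sin\lambda}{2n}\Big(\cot\frac{\lambda-\omega}{2n}+\cot\frac{\lambda+\omega}{2n}\Big)=\frac{K(\lambda,\omega)S(\lambda/n)}{S(\frac{\lambda-\omega}{2n})S(\frac{\lambda+\omega}{2n})}.$$

Since $K_n$ is even and $2\pi n$-periodic in $\lambda$, we may replace $F$ by $F_n$ in (4.3).

Fix $\vartheta\in(1,2]$ with $2\vartheta q_0<1$. For $\omega\le\omega_k$, the last formula gives

$$|K_n|\lesssim|K|\ \text{ for }\lambda\in[0,\pi n],\qquad |K_n|\gtrsim|K|\ \text{ for }\lambda\in[0,\vartheta\omega_k]. \tag{4.4}$$

For fixed $\delta\in(0,1)$, let $\delta\Omega\le\omega\le\Omega$ and $\Lambda=[\delta\Omega/2,\vartheta\Omega]$. Then

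$$|K(\lambda,\omega)|\asymp\Big|\frac{\sin\lambda}{\lambda-\omega}\Big|\ \text{ on }\Lambda,\qquad |K(\lambda,\omega)|\lesssim\Omega^{-1}\min(1,\lambda/\Omega)\ \text{ off }\Lambda. \tag{4.5}$$

Put $\sigma_{nj}^2=\operatorname{var}\tilde A_n(\omega_j)$ and assume (2.2). Each $\sigma_{nj}$ is positive, because $K_n\ne0$ wherever $K\ne0$. By (4.1), (4.4) and (4.5),

$$\sigma_{nj}^2\gtrsim\int_{[0,\vartheta\omega_j]}K(\lambda,\omega_j)^2F(d\lambda)\ge\sigma^2(\omega_j)-C\omega_j^{-\alpha-2}\ge\frac{b_k-C/j}{m\omega_j^{\alpha+1}}.$$

Hence there is a fixed $j_0$ such that

$$\sigma_{nj}^2\gtrsim b_km^{-1}\omega_j^{-\alpha-1},\qquad j_0\le j\le k. \tag{4.6}$$

Finally, let $Z_{nj}=\tilde A_n(\omega_j)/\sigma_{nj}$ and $\rho_{ij}=E(Z_{ni}Z_{nj})$.

**4.2. Bounds on correlations.** The first lemma concerns an arbitrary finite measure.

**Lemma 4.1.** *Let $\mu$ be a measure on $\mathbb R$ of total mass $M<\infty$, with $\mu(I)\le|I|^2$ for every interval $I$ of length greater than $\ell$. Let $\mathcal J$ be a set of at most $N$ integers such that*

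$$t_j^2:=1+\int(x-j)^{-2}\mu(dx)<\infty,\qquad j\in\mathcal J.$$

*There are numbers $h_j\ge0$ such that, for distinct $i,j\in\mathcal J$,*

$$\theta_{ij}:=\frac1{t_it_j}\int\frac{\mu(dx)}{|x-i||x-j|}\le C\min\Big\{1,\Big(\frac{h_i+h_j}{|i-j|}\Big)^{3/4}\Big\},$$

*and*

$$\sum_{j\in\mathcal J}h_j\le C\{(MN)^{1/2}+M\},\qquad \max_{j\in\mathcal J} h_j\le C\{(M/N)^{1/2}+\ell\}.$$

*The constant $C$ is absolute.*

*Proof.* Suppose $M>0$ and put $\eta=(M/N)^{1/2}$. Consider the dyadic intervals $Q=\eta2^p[a,a+1)$, with integers $p\ge0$ and $a$. Let $\mathcal Q$ consist of those that are maximal subject to $\mu(Q)>|Q|^2$. Its members are disjoint, and

$$\eta\le|Q|\le\ell,\qquad \mu(Q)\le4|Q|^2,\qquad \sum_{Q\in\mathcal Q}|Q|^2\le M.$$

Complete $\mathcal Q$ to a partition of $\mathbb R$ by dyadic intervals of length $\eta$. Every cell $Q$ of this partition satisfies $\mu(Q)\le4|Q|^2$. Define

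$$h_j=\eta+\sum_{Q\in\mathcal Q}|Q|\Big(1+\frac{\operatorname{dist}(j,Q)}{|Q|}\Big)^{-5/4}.$$

Summing over $j$ gives

$$\sum_j h_j\le N\eta+C\sum_{Q\in\mathcal Q}(|Q|+|Q|^2)\le N\eta+CM(\eta^{-1}+1).$$

The term of $h_j$ indexed by $Q$ is at most $2^{5/4}\int_Q(1+|x-j|/\ell)^{-5/4}dx$. By disjointness, $h_j\le\eta+C\ell$. This proves the last two assertions.

Fix $j$ and write $h=h_j$. We claim that

$$\mu[j-r,j+r]\le Ch^{3/4}r^{5/4},\qquad r\ge h. \tag{4.7}$$

Cells of length at most $h$ that meet $[j-r,j+r]$ have total length at most $4r$, and hence total mass at most $16hr$. Any longer cell $Q$ that meets this interval belongs to $\mathcal Q$, and contributes at least $|Q|^{9/4}(|Q|+r)^{-5/4}$ to $h$. Since $h\le r$, this forces $|Q|\le3r$. The longer cells therefore satisfy $\sum|Q|^{9/4}\le(4r)^{5/4}h$. Their total mass is at most $4h^{-1/4}\sum|Q|^{9/4}$, and (4.7) follows.

The Cauchy–Schwarz inequality gives $\theta_{ij}\le1$, so we may assume that $D=|i-j|\ge h_i+h_j$. On the half-line of points nearer to $j$ than to $i$, we have $|x-i|\ge\max(D/2,|x-j|)$. By Cauchy–Schwarz and (4.7), the part of this half-line with $|x-j|\le h$ contributes at most $Ct_jh/D$ to the integral. The part with $r<|x-j|\le2r$ contributes at most

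$$Ch^{3/4}r^{1/4}/\max(D,r).$$

The sum over $r=h,2h,4h,\dots$ is at most $C(h/D)^{3/4}$. The other half-line is treated in the same way, and $t_i,t_j\ge1$. □

**Lemma 4.2.** *Assume the conditions of Theorem 2.1 and fix $\delta\in(0,1)$. For an integer $N\le k$, let $\mathcal J=\{j:\delta N<j\le N\}$. There are $h_j\ge0$ such that, for distinct $i,j\in\mathcal J$,*

$$|\rho_{ij}|\lesssim\min\Big\{1,\Big(\frac{h_i+h_j}{|i-j|}\Big)^{3/4}\Big\}+\frac1N,\qquad \sum_{j\in\mathcal J} h_j\lesssim Nb_k^{-1/2},\qquad \max_{j\in\mathcal J} h_j\le\varepsilon_NN^{1/2}. \tag{4.8}$$

*Here $\varepsilon_N>0$ does not depend on $k$, and $\varepsilon_N\to0$. Consequently*

$$\sum_{i\ne j\in\mathcal J}\rho_{ij}^2\lesssim Nb_k^{-1/2}+1, \tag{4.9}$$

*and the operator norm of $(\rho_{ij})_{i,j\in\mathcal J}$ is $o(N^{1/2})$ as $N\to\infty$, uniformly in $k$.*

*Proof.* If $\delta N<j_0$, take $h_j=0$. Otherwise put

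$$d=2\pi m,\qquad \Omega=dN,\qquad U=b_km^{-1}\Omega^{-\alpha-1}.$$

By (4.6), $\sigma_{nj}^2\gtrsim U$ on $\mathcal J$. Restrict the measure $U^{-1}d^{-2}\sin^2\lambda\,F_n(d\lambda)$ to $\Lambda$, and let $\mu$ be its image under $\lambda\mapsto\lambda/d$. Note that $\mu$ has no mass at the integers. From (4.1), (4.4) and (4.5),

$$M\lesssim N/b_k,\qquad t_j^2\lesssim\sigma_{nj}^2/U,\qquad \sigma_{ni}\sigma_{nj}|\rho_{ij}|\lesssim Ut_it_j\theta_{ij}+\Omega^{-\alpha-2}.$$

It follows that $|\rho_{ij}|\lesssim\theta_{ij}+N^{-1}$.

If $\mu(I)>|I|^2$, then $|I|\le M^{1/2}\lesssim N^{1/2}$. The corresponding part of $\Lambda$ has length $\lesssim\Omega N^{-1/2}$, so (4.2) gives $\mu(I)=o(N)$, uniformly. We may therefore take $\ell=o(N^{1/2})$ in Lemma 4.1, which yields (4.8).

Bound (4.9) follows from $\sum_{p\ge1}\min\{1,(h/p)^{3/2}\}\le3h$.

For the operator norm, split the matrix at $|i-j|=D$, where $D=(\varepsilon_NN)^{1/2}$. The central band has norm at most $2D+1$. The squared Hilbert–Schmidt norm of the rest is

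$$\lesssim D^{-1/2}\sum_j h_j^{3/2}+1\lesssim\varepsilon_N^{1/4}N+1.\qquad\square$$

Let $v_j=1+|w_j|$, and let $V$ be the $k\times k$ matrix with entries $v_i^{1/2}\rho_{ij}v_j^{1/2}$.

**Lemma 4.3.** *Under the conditions of Theorem 2.1,*

$$\|V\|_{\rm HS}^2=O(k),\qquad \|V\|=o(k^{1/2}), \tag{4.10}$$

$$\lim_{\delta\to0}\limsup_{k\to\infty}k^{-1}\sum_{i\le\delta k}\sum_{j\le k}v_iv_j\rho_{ij}^2=0, \tag{4.11}$$

$$\sum_{w_iw_j<0}|w_iw_j|\rho_{ij}^2=o(k). \tag{4.12}$$

*Proof.* For a set $\mathcal J$ of indices, define the operator $T_{\mathcal J}=\sum_{j\in\mathcal J}v_jZ_{nj}\otimes Z_{nj}$ on the Gaussian Hilbert space of $X$. Its nonzero eigenvalues are those of the corresponding principal submatrix of $V$, and

$$\langle T_{\mathcal J},T_{\mathcal J'}\rangle_{\rm HS}=\sum_{i\in\mathcal J}\sum_{j\in\mathcal J'}v_iv_j\rho_{ij}^2.$$

Partition $\{1,\dots,k\}$ into the blocks $\mathcal J_l=\{j:N_l/2<j\le N_l\}$, where $N_l=\lfloor2^{-l}k\rfloor$. On $\mathcal J_l$ we have $v_j\lesssim l+1$. Lemma 4.2 gives

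$$\|T_{\mathcal J_l}\|\le\|T_{\mathcal J_l}\|_{\rm HS}\lesssim(l+1)2^{-l/2}k^{1/2},$$

and also $\|T_{\mathcal J_l}\|=o(k^{1/2})$ for each fixed $l$. The triangle inequality and dominated convergence give (4.10). Summing over only the blocks that meet $[1,\delta k]$, and applying Cauchy–Schwarz, gives (4.11).

In proving (4.12) we may now restrict to $i,j>\delta k$. If $w_iw_j<0$, then

$$|w_iw_j|\le(w_i-w_j)^2\lesssim(|i-j|/k)^{3/2}.$$

By (4.8) with $N=k$, the restricted sum is $\lesssim k^{-1/2}\sum h_j^{3/2}+1=O(k^{3/4})$. □

An upper bound on $\sigma^2$ gives more precise information.

**Lemma 4.4.** *Assume (1.1) and $\sigma^2(\omega)\lesssim\omega^{-\alpha-1}$. Let $n\le\infty$, and let $\omega,\omega'\in2\pi\mathbb N$ be at most $2\pi q_0n$.*

*(i) If $\omega<\omega'$, then*

$$|\operatorname{cov}\{\tilde A_n(\omega),\tilde A_n(\omega')\}|\lesssim\omega^{-\alpha-1}\frac{\log(\omega'-\omega)}{\omega'-\omega}.$$

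*(ii) Under (S), this covariance is $o(\omega^{-\alpha-1})$ as $\omega\to\infty$, uniformly in $\omega'>\omega$ and in $n$.*

*(iii) For $n<\infty$, both $\operatorname{var}\tilde A_n(\omega)-\sigma^2(\omega)$ and $\operatorname{var}\{\tilde A_n(\omega)-A(\omega)\}$ equal*

$$\sum_{p\ne0}\sigma^2(|\omega+2\pi np|)+O(\omega^{-\alpha-1}n^{-1}\log n).$$

*Proof.* We first show that, for all $\omega<\omega'$ in $2\pi\mathbb N$,

$$|\operatorname{cov}\{A(\omega),A(\omega')\}|\lesssim\frac{\omega^{-\alpha}\log\min(\omega,\omega'-\omega)}{\omega'^2-\omega^2}. \tag{4.13}$$

For $x\in2\pi\mathbb N$ let $I_x=[x-\pi,x+\pi)$. On $I_x$ we have $|\sin\lambda/(\lambda-\omega)|\lesssim|K(\lambda,x)|/(1+|x-\omega|)$. Therefore

$$\int_{I_x}\Big(\frac{\sin\lambda}{\lambda-\omega}\Big)^2F(d\lambda)\lesssim\frac{x^{-\alpha-1}}{(1+|x-\omega|)^2}. \tag{4.14}$$

If $\omega'\le2\omega$, use (4.5) with $\Omega=\omega'$ and $\delta=\frac12$, and apply Cauchy–Schwarz on each $I_x$ that meets $\Lambda$. The covariance is

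$$\lesssim\omega^{-\alpha-1}\sum_x(1+|x-\omega|)^{-1}(1+|x-\omega'|)^{-1}+\omega^{-\alpha-2},$$

which gives (4.13) in this case.

For any $\omega<\omega'$, partial fractions give

$$\operatorname{cov}\{A(\omega),A(\omega')\}=\frac{\phi(\omega)-\phi(\omega')}{\omega^2-\omega'^2},\qquad \phi(\omega)=\int\frac{4\lambda^2\sin^2\lambda}{\lambda^2-\omega^2}F(d\lambda). \tag{4.15}$$

By (4.1), the region outside $[\omega/2,2\omega]$ contributes $O(\omega^{-\alpha})$ to $\phi(\omega)$. By (4.14), each $I_x$ meeting that interval contributes $O\{\omega^{-\alpha}/(1+|x-\omega|)\}$. Thus $|\phi(\omega)|\lesssim\omega^{-\alpha}\log\omega$, and (4.13) holds for $\omega'>2\omega$ too. This proves (i) for $n=\infty$.

Next,

$$\phi(\omega)=2\{\gamma(0)-\gamma(2)\}-2\omega\int_0^2\gamma(t)\sin(\omega t)\,dt,$$

as one checks for $\gamma(t)=\cos\lambda t$ and then integrates against $F$. Under (S) this equals $-2\int_0^2\gamma'(t)\cos(\omega t)\,dt$. For $\alpha\ge1$ it also equals $2\omega^{-1}\int_0^2\gamma''(t)\sin(\omega t)\,dt$.

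A Fourier coefficient at frequency $\omega$ is bounded by the $L^1$ modulus of continuity at $\pi/\omega$. Hence $g_1$ contributes $o(\omega^{-\alpha})$. After the substitution $u=\omega t$, the term $-ct^\alpha$ contributes $\{C+o(1)\}\omega^{-\alpha}$ for some real $C$. So $\omega^\alpha\phi(\omega)$ converges, and (4.15) gives (ii) for $n=\infty$.

Now let $n<\infty$. Put $A^{(0)}(\omega)=A(\omega)$, and

$$A^{(p)}(\omega)=A(2\pi np-\omega)+A(2\pi np+\omega),\qquad p\ge1.$$

If frequencies $y$ and $y'$ occur at levels $p<p'$, then $y'^2-y^2\gtrsim n^2p'(p'-p)$, because $q_0<\frac12$. For $\omega\le\omega'$, (4.13) therefore gives

$$\sum_{p\ne p'}|\operatorname{cov}\{A^{(p)}(\omega),A^{(p')}(\omega')\}|\lesssim n^{-2}\omega^{-\alpha}\log\omega\lesssim\omega^{-\alpha-1}n^{-1}\log n. \tag{4.16}$$

Since also $\operatorname{var}A^{(p)}(\omega)\lesssim(np)^{-\alpha-1}$ for $p\ge1$, the series $\sum_{p\ge0}A^{(p)}(\omega)$ converges in $L^2$. By the partial fraction expansion of the cotangent, the kernels of its partial sums converge pointwise to $K_n$. Its sum is thus $\tilde A_n(\omega)$.

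It remains to treat the terms with $p=p'\ge1$. For $\omega<\omega'$, the frequencies involved are of order $np$ and differ by $\omega'-\omega$ or $\omega'+\omega$. Applying the case $n=\infty$, summing over $p$ and using (4.16) proves (i) and (ii).

For $\omega=\omega'$, (4.13) shows that the covariances between $A(2\pi np-\omega)$ and $A(2\pi np+\omega)$ sum to $O(n^{-\alpha-1}\omega^{-1}\log\omega)$. This is within the bound in (4.16), and (iii) follows. □

**4.3. Proof of Theorem 2.1.** Let $e(z)=\log z^2-E\log W^2$, so that

$$\tilde\alpha_n-E\tilde\alpha_n=-L\{e(Z_{nj})\}.$$

The Hermite expansion $e=\sum c_\nu H_\nu$ involves only even $\nu\ge2$. For jointly normal standard variables $Z,Z'$ with correlation $\rho$,

$$g(\rho):=\operatorname{cov}\{e(Z),e(Z')\}=\sum_\nu\nu!c_\nu^2\rho^\nu,\qquad 0\le g(\rho)\le s^2\rho^2.$$

By (4.10) and (4.12), $k\operatorname{var}\tilde\alpha_n$ is bounded and

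$$k\operatorname{var}\tilde\alpha_n=s^2+k^{-1}\sum_{i\ne j,\ w_iw_j>0}w_iw_jg(\rho_{ij})+o(1). \tag{4.17}$$

This proves the variance bounds.

For normality we use Theorem 6.3.1 of Nourdin and Peccati (2012). It states that a sequence of centred Wiener chaos expansions is asymptotically normal, with the limiting total variance, under three conditions:

1. the variance of each chaos component converges;
2. the variance of the components of order above $\nu$ tends to zero as $\nu\to\infty$, uniformly along the sequence;
3. all nontrivial self-contractions of each kernel tend to zero in norm.

The kernel of order $\nu$ of $k^{-1/2}\sum w_je(Z_{nj})$ is $c_\nu f_\nu$, where

$$f_\nu=k^{-1/2}\sum_j w_jZ_{nj}^{\otimes\nu}.$$

We have $\|f_\nu\|^2\le k^{-1}\|V\|_{\rm HS}^2\lesssim1$, uniformly in $\nu\ge2$. This gives condition 2. It also shows that every subsequence has a further subsequence on which condition 1 holds.

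Let $V_r=(v_i^{1/2}\rho_{ij}^rv_j^{1/2})$ and $\Gamma=\operatorname{diag}(w_j/v_j)$. Entrywise multiplication by a correlation matrix increases neither the operator norm (Schur's inequality) nor the Hilbert–Schmidt norm. Hence, for $1\le r<\nu$,

$$\|f_\nu\otimes_rf_\nu\|^2=k^{-2}\operatorname{tr}\{(\Gamma V_r\Gamma V_{\nu-r})^2\}\le k^{-2}\|V\|^2\|V\|_{\rm HS}^2\to0.$$

This is condition 3. Since the variances are bounded away from zero, the standardized estimator converges to $N(0,1)$ along each further subsequence, and so along the full sequence.

By (4.11) and (4.17), the variance limit is $s^2$ provided that, for each $\delta>0$,

$$\sum_{\delta k<i<j\le k}\rho_{ij}^2=o(k). \tag{4.18}$$

In case (a) this follows from (4.9).

In case (b), put $\Omega=\omega_k$ and $U=\Omega^{-\alpha-1}$. Then $\sigma_{nj}^2\gtrsim U$ for $j>\delta k$. Split the integral (4.3) into the parts due to $F^\circ$ and to $F-F^\circ$.

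Lemma 4.4 applies to $\gamma^\circ$, by Theorem 2.1 of CHP. The first part therefore contributes to $\rho_{ij}$ a term that is uniformly $o(1)$ and is also $\lesssim\log(1+|i-j|)/|i-j|$. The squares of these terms sum to $o(k)$.

For the second part, repeat the first paragraph of the proof of Lemma 4.2, with the present $U$ and with $|F-F^\circ|$ in place of $F$. This measure is at most $F+F^\circ$, so it satisfies (4.1). By Lemma 4.4, $\int K_n(\lambda,\omega_j)^2F^\circ(d\lambda)\lesssim U$, so we still have $t_j^2\lesssim\sigma_{nj}^2/U$. Condition (R) now gives $M=o(k)$. By Lemma 4.1, the squares of these contributions sum to

$$O\{(Mk)^{1/2}+M+1\}=o(k).$$

This proves (4.18). □

**4.4. Proofs of Theorem 2.2 and Corollary 2.1.** Define

$$\psi_a(z)=\log(z+a)^2-\log z^2-\Psi(a^2),$$

so that $E\psi_a(W)=0$.

**Lemma 4.5.** *We have $\Psi'(0)=1$, $\Psi'(x)\asymp(1+x)^{-1}$ and $E\{W\psi_a(W)\}=2a\Psi'(a^2)$. Moreover, $E\psi_a(W)^2$ is bounded in $a$ and tends to zero as $a\to0$.*

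*Proof.* The variable $(W+x^{1/2})^2$ is distributed as $\chi^2_{1+2P}$, where $P$ is Poisson with mean $x/2$. Since $E\log\chi^2_{\nu+2}-E\log\chi^2_\nu=2/\nu$, we get $\Psi'(x)=E(1+2P)^{-1}$. This lies between $(1+x)^{-1}$ and $\min(1,2/x)$.

Differentiating the $N(a,1)$ density with respect to $a$ gives the formula for $E\{W\psi_a(W)\}$.

The map $a\mapsto\log(W+a)^2$ is continuous in $L^2$, because fourth moments are locally bounded. For $|a|\ge1$, the variable $\log(1+W/a)^2$ is bounded in $L^2$, because the density of $1+W/a$ is uniformly bounded on $[-\frac12,\frac12]$. These two facts give the last assertion. □

*Step 1: the orders of $B_1$ and $B_2$.* The slope is a weighted mean of difference quotients:

$$L(y_j)=\frac{\sum_{i<j}(w_j-w_i)(y_j-y_i)}{\sum_{i<j}(w_j-w_i)^2}.$$

Pairs with $i,j>k/2$ carry at least a fixed fraction of the weight. Consequently, if $uy'(u)\asymp\min\{1,z(u/q)^{\alpha+1}\}$ on $(0,q]$, then $L\{y(u_j)\}\asymp\min(1,z)$.

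Write $u^{\alpha+1}G(u)=1+u^{\alpha+1}G_1(u)$, where

$$G_1(u)=\sum_{p\ge1}\{(p+u)^{-\alpha-1}+(p-u)^{-\alpha-1}\}.$$

On $[0,q_0]$ this function is smooth, positive and, by convexity, increasing. Taking $z=q^{\alpha+1}$ gives $B_1\asymp q^{\alpha+1}$.

Next, $-G'(u)/(\alpha+1)$ is an alternating series lying between $u^{-\alpha-2}-(1-u)^{-\alpha-2}$ and $u^{-\alpha-2}$. So $-uG'(u)/G(u)\asymp1$ on $(0,q_0]$. By Lemma 4.5 we may take $z=\Delta^2(mk)^{\alpha+1}n^{-2}$, and we obtain

$$B_2\asymp Y:=\min\{1,\Delta^2(mk)^{\alpha+1}n^{-2}\}.$$

*Step 2: the trapezoidal rule.* Let $\epsilon_j$ denote any quantity dominated, uniformly in $k$, by a fixed sequence that tends to zero as $j\to\infty$. By Cauchy–Schwarz, $L(\epsilon_j)\to0$. Lemma 4.4(iii) and (2.3) give

$$\frac{\sigma_{nj}^2}{\sigma^2(\omega_j)}=1+(1+\epsilon_j)u_j^{\alpha+1}G_1(u_j)+O(n^{-1}\log n), \tag{4.19}$$

and this ratio is bounded away from zero and infinity. Hence

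$$L\big[\log\{\sigma_{nj}^2/\sigma^2(\omega_j)\}\big]=B_1+o(B_1+k^{-1/2}).$$

The rest of $\hat\alpha-\tilde\alpha_n$ is $L(d_j)$, where $d_j=e(Z_{nj})-e(Z_{\infty j})$. By Theorem 2.1 it is $O_p(k^{-1/2})$. This is $o_p(B_1)$ along any subsequence on which $q$ is bounded away from zero. It therefore suffices to show that $\operatorname{var}(\sum w_jd_j)=o(k)$ when $q\to0$.

By (4.11), applied to both $n$ and $\infty$, we may discard the indices $j\le\delta k$. We split the others by the sign of $w_j$ and treat each group separately.

Lemma 4.4(iii) shows that $\operatorname{corr}(Z_{nj},Z_{\infty j})\to1$ uniformly in $j$. Hence $\max_j\operatorname{var}d_j\to0$, and all the covariances $\operatorname{cov}(d_i,d_j)$ are uniformly $o(1)$. Since $g\ge0$, the two cross terms in $\operatorname{cov}(d_i,d_j)$ are nonpositive. Lemma 4.4(i) thus gives

$$\operatorname{cov}(d_i,d_j)\le C\,\frac{\log^2(1+|i-j|)}{|i-j|^2},\qquad i\ne j,\quad i,j>\delta k.$$

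Within a group, the products $w_iw_j$ are bounded and nonnegative. Dominated convergence, in the lag $|i-j|$, shows that the variance for each group is $o(k)$. This proves the first expansion.

*Step 3: the endpoint term.* Condition on $\Delta$, which is independent of the $Z_{nj}$. With $a_j=-\Delta/(2n\sigma_{nj})$,

$$\tilde\alpha_n-\hat\alpha_n=L\{\Psi(a_j^2)\}+L\{\psi_{a_j}(Z_{nj})\}.$$

By (2.3) and (4.19), $a_j^2=(1+\epsilon_j)x_j\asymp x_j$. Lemma 4.5 gives $|\Psi(a_j^2)-\Psi(x_j)|\lesssim|\epsilon_j|Y$. The first term is therefore $B_2+o(B_2)$, uniformly in $\Delta$.

For the second term, expand each $\psi_{a_j}$ in Hermite polynomials. The square of the linear coefficient is $\lesssim Y$, and the matrix $(\rho_{ij})$ has norm at most $\|V\|=o(k^{1/2})$. The linear terms thus contribute $o(k^{-1/2})Y$ to the conditional variance.

The higher terms contribute at most a constant times

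$$k^{-2}\|V\|_{\rm HS}^2\max_jE\{\psi_{a_j}(W)^2\mid\Delta\}\lesssim k^{-1}\chi(Y),$$

where $\chi$ is bounded and $\chi(y)\to0$ as $y\to0$.

Both contributions are $o(Y^2+k^{-1})$, uniformly in $Y\in[0,1]$. For the first, use $2Yk^{-1/2}\le Y^2+k^{-1}$. For the second, consider $Y\le k^{-1/4}$ and $Y>k^{-1/4}$ separately. Chebyshev's inequality completes the proof of Theorem 2.2. □

*Proof of Corollary 2.1.* Both $B_1$ and $B_2$ are nonnegative, and $\operatorname{var}\Delta=2\{\gamma(0)-\gamma(2)\}$. Parts (i) and (ii) follow at once from Theorem 2.2.

In (iii), Theorem 2.1 gives $k^{1/2}(\hat\alpha-E\hat\alpha)\to N(0,s^2)$, and $\hat\alpha$ is independent of $\Delta$. If $\tau_k$ is bounded, then $q\to0$ and $(mk)^{\alpha+1}n^{-2}\to0$. We also have $G_1(0)=2\zeta(\alpha+1)$, $\Psi(x)\sim x$ as $x\to0$, and

$$L\{(j/k)^{\alpha+1}\}\to\int_0^1(1+\log u)u^{\alpha+1}du=\frac{\alpha+1}{(\alpha+2)^2}.$$

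It follows that

$$B_1\sim\frac{\alpha+1}{(\alpha+2)^2}\,2\zeta(\alpha+1)q^{\alpha+1},\qquad B_2\sim\frac{\alpha+1}{(\alpha+2)^2}\,\frac{(2\pi mk)^{\alpha+1}\Delta^2}{4\kappa n^2},$$

which gives the stated limit.

Conversely, suppose that $k^{1/2}(\hat\alpha_n-E\hat\alpha)\to N(0,s^2)$. Then $k^{1/2}(B_1+B_2)$ is tight, so $\tau_k$ is bounded. A positive limit point of $\tau_k$ would produce a limit law with negative mean. Hence $\tau_k\to0$. □

**4.5. Proof of Theorem 2.3.** Write $\delta_\lambda$ for the unit mass at $\lambda$.

(i) Choose integers $k_1\ge2$ and $k_{l+1}\ge k_l^3$, put $\lambda_l=2\pi(k_l+\frac14)$, and let

$$F=\sum_{j\ge1}j^{-\alpha-1}\delta_{2\pi j}+\varepsilon_0^2\sum_{l\ge1}k_l^{-\alpha}\delta_{\lambda_l}.$$

The first sum satisfies (1.1), by Pitman's theorem. The second has variogram

$$\lesssim\varepsilon_0^2\sum_lk_l^{-\alpha}\min(1,k_l^2t^2)\lesssim\varepsilon_0^2|t|^\alpha.$$

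For small $\varepsilon_0>0$, a constant multiple of this process has the required variogram, and rescaling does not affect $\hat\alpha$. Condition (2.2) holds because $\sigma^2(2\pi j)\ge j^{-\alpha-1}$.

By (4.3) we may write

$$A(2\pi j)=j^{-(\alpha+1)/2}(\xi_j+a_j),\qquad a_j=\sum_la_{jl}\eta_l,$$

where the $\xi_j$ and $\eta_l$ are independent standard normal variables and

$$a_{jl}=\varepsilon_0j^{(\alpha+1)/2}k_l^{-\alpha/2}K(\lambda_l,2\pi j).$$

Then

$$\alpha-\hat\alpha=L\{e(\xi_j)\}+L\{\Psi(a_j^2)\}+L\{\psi_{a_j}(\xi_j)\}. \tag{4.20}$$

Take $k=k_l$ and put $r_j=a_j-a_{jl}\eta_l$. For $j\le k$,

$$E|r_j|\le C_lj^{(\alpha-3)/2}+Ck^{3/2}/k_{l+1},$$

where $C_l$ depends only on $k_1,\dots,k_{l-1}$. Since $\alpha<2$, we can choose the $k_l$ successively so large that

$$\sum_{j\le k}v_jE|r_j|=o(k^{1/2}),\qquad \max_{k^{1/2}\le j\le k}E|r_j|\to0.$$

For the remaining coefficient,

$$0\le a_{jl}\lesssim\frac{k^{1/2}}{k-j+\frac14},\qquad a_{jl}\sim\frac{\varepsilon_0k^{1/2}}{2\pi(k-j+\frac14)}\quad\text{when }j/k\to1.$$

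Thus $E|a_j|\to0$ uniformly on $\delta k\le j\le(1-\delta)k$, for each $\delta>0$. Given the $\eta$'s, the summands in the last term of (4.20) are independent and centred. By Lemma 4.5, that term is $o_p(k^{-1/2})$.

The map $a\mapsto\Psi(a^2)$ is Lipschitz, so $r_j$ may be dropped from the middle term at a cost of $o_p(k^{-1/2})$. The indices $j\le k/2$ then contribute $O_p(k^{-1})$. For the others put $x=(k-j)k^{-1/2}$. Since $\Psi(x)\lesssim\log(1+x)$, dominated convergence gives, for each real $z$,

$$k^{-1/2}\sum_{k/2<j\le k}w_j\Psi(a_{jl}^2z^2)\to a|z|,\qquad a=\frac{\varepsilon_0}{2\pi}\int_0^\infty\Psi(x^{-2})\,dx\in(0,\infty).$$

The first term of (4.20) obeys the Lindeberg central limit theorem and is independent of the $\eta$'s. Along $k=k_l$ we conclude that

$$k^{1/2}(\hat\alpha-\alpha)\to sW_1-a|W_2|$$

in distribution. This law has nonzero third cumulant. By convergence of types, no normalization yields a nondegenerate normal limit.

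(ii) Take the process of part (i) with an index $\alpha'$ satisfying $\alpha<\alpha'<\min(2,\alpha+\varepsilon)$. Add an independent Gaussian process with spectral measure $\sum_{j\ge1}j^{-\alpha-1}\delta_{(2j+1)\pi}$. The sum satisfies (1.1) with index $\alpha$. The added process leaves every $A(\omega)$ unchanged, because $K$ vanishes at odd multiples of $\pi$.

(iii) Let

$$F=\sum_{l\ge1}l^{-\alpha-1}(\delta_{4\pi l+\pi/2}+\delta_{4\pi l+3\pi/2}),$$

which satisfies (1.1) and has $\sigma^2(\omega)>0$ for all $\omega$. By (4.1), (4.5) and dominated convergence, for $r=0,1$ and $j\to\infty$,

$$(j/2)^{\alpha+1}\operatorname{cov}\{A(\omega_j),A(\omega_{j+r})\}=\sum_{\lambda\in\{\pi/2,\,3\pi/2\}+4\pi\mathbb Z}\frac1{(\lambda-\omega_j)(\lambda-\omega_{j+r})}+o(1).$$

For $r=0$ and either parity of $j$, the sum equals

$$\tfrac1{16}\{\csc^2(\pi/8)+\csc^2(3\pi/8)\}=\tfrac12.$$

So (2.3) holds. For $r=1$, partial fractions show that the sum has absolute value

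$$(4\pi)^{-1}\{\cot(\pi/8)+\cot(3\pi/8)\}=\sqrt2/(2\pi).$$

Hence $\rho_{j,j+1}^2\to2/\pi^2$. Finally $c_2=\Psi'(0)=1$, so $g(\rho)\ge2\rho^2$. Keeping only adjacent pairs in (4.17) gives $\liminf k\operatorname{var}\hat\alpha\ge s^2+8/\pi^2$. □
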